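\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pb}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\piR}{{\overline{\boldsymbol\pi}_R^*}}
\newcommand{\piV}{{\hat{\boldsymbol\pi}_{\mathrm{vir}}}}
\newcommand{\piA}{{\hat{\boldsymbol\pi}_{\mathrm{act}}}}

\allowdisplaybreaks

\begin{document}

\title{Truncated Cache Updating with Time-Varying Popularities: A Short Proof for Virtual Ages and a Counterexample for Actual Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider a cache that can refresh $M$ of its $N$ files per slot and seeks to minimize their Age of Information (AoI), weighted by independent Markov popularities. Tang, Ciblat, Wang, Wigger and Yates solve a relaxed problem and keep $M$ of its downloads at random whenever there are too many. Their main theorem states that this policy is asymptotically optimal for statistically identical files, a fixed ratio $N/M$ and an ergodic relaxed policy. The policy admits two readings. If the relaxed policy runs on its own virtual ages, we prove the theorem in a few lines, under the original assumptions and with an explicit relative gap of order $1/\sqrt{M}$. If it runs on the actual ages and the choice is uniform in each slot, as in the original proof, we show that the theorem is false: an instance with seven popularity modes meets all the assumptions and keeps a relative gap bounded away from zero.
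\end{abstract}

\section{Introduction and Problem Statement}

Consider a cache holding copies of $N$ files that keep changing at a remote server. Only $M$ copies can be refreshed in a slot, and the demand for each file fluctuates. Tang \emph{et al.}~\cite{tang} schedule the downloads in two steps. They first compute a policy that is optimal when the bandwidth is limited only on average. They then truncate it: in a slot where it asks for more than $M$ downloads, $M$ of them are drawn at random. Their main result \cite[Theorem~3]{tang} is that, for identical files and under an ergodicity assumption, the relative loss vanishes when $N$ grows with $N/M$ fixed. Our goal is a short and complete proof of this statement.

The definition in \cite[Section~II-D]{tang} does not say whether the relaxed policy is told that one of its downloads was dropped, and the answer decides whether the statement is true. If it is not told, it runs on \emph{virtual} ages, and we prove the statement with no added assumption (Theorem~\ref{thm:vir}). If it is told, it runs on the \emph{actual} ages. This second reading, with a uniform draw in each slot, is the one used by the proof that accompanies~\cite{tang}. We do not prove the statement for it, because it is false (Theorem~\ref{thm:act}). Theorem~\ref{thm:vir} should thus be seen as a corrected form of \cite[Theorem~3]{tang}.

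The model extends the fixed-popularity model of \cite{yates}. Random truncation is also used for other AoI problems \cite{tangjsac,hatami}, about which we make no claim. The relaxation goes back to Whittle's work on restless bandits \cite{whittle}, where policies driven by the actual states are known to be asymptotically suboptimal in some instances \cite{weber,ftva}. Hong \emph{et al.} avoid this failure by following simulated arms \cite{ftva}, or by letting a growing set of arms follow the relaxed policy \cite{unichain}.

The closest work to ours is \cite{ftva}. The virtual-age policy is their Follow-the-Virtual-Advice rule adapted to caching, and we borrow their idea of multiplying the number of dropped actions by the duration of their effect. The variance estimate that we use appears in \cite{tang}. Our treatment differs from \cite{ftva} in three ways: i) their theorem needs finitely many states and bounded rewards, whereas the AoI is unbounded; ii) their proof goes through a synchronization assumption, the steady state of the $N$-armed system and Little's law, whereas here the excess age is an explicit sum and none of these is needed; and iii) in their example against random tie-breaking a denied action pushes an arm backwards, whereas our counterexample must work with popularities that no action can influence.

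Let us now specify the model. File $n$ has a popularity mode $R_{n,t}$ in a finite set $\mathcal{R}$. The modes of the different files are independent Markov chains with transition probabilities $P_{r,r'}$, unaffected by the downloads. A file in mode $r$ receives $\omega(r)>0$ requests on average, and $\omega_{\min}$ and $\omega_{\max}$ are the extreme values of $\omega$. We set $u_{n,t}=1$ if file $n$ is downloaded in slot $t$ and $u_{n,t}=0$ otherwise. Its age starts at $X_{n,1}=1$ and obeys
\begin{equation}\label{eq:age}
X_{n,t+1}=1+(1-u_{n,t})X_{n,t}.
\end{equation}
A policy $\bpi$ may use the past, the current modes and its own randomness. We write $\langle z_t\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[z_t]$, and define the average AoI of $\bpi$ as
\begin{equation}
a_{\bpi}:=\Big\langle\sum_{n=1}^N\omega(R_{n,t})X_{n,t}\Big\rangle .
\end{equation}

\begin{pb}[Original problem]\label{pb:1}
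Find a policy $\bpi^*$ minimizing $a_{\bpi}$ subject to $\sum_{n}u_{n,t}\le M$ for all $t$.
\end{pb}

Section~\ref{sec:res} defines the two truncated policies. Section~\ref{sec:asymp} contains the whole proof of asymptotic optimality for virtual ages. Section~\ref{sec:counter} and the Appendix are devoted only to the counterexample, and Section~\ref{sec:ccl} concludes.

\section{Problem Resolution}\label{sec:res}

\subsection{Relaxed problem description}

\begin{pb}[Relaxed problem]\label{pb:2}
Minimize $a_{\bpi}$ subject to $\langle\sum_{n}u_{n,t}\rangle\le M$.
\end{pb}

Let $a_R$ be the optimal value and $\theta:=N/M\ge1$. Every policy allowed in Problem~\ref{pb:1} is allowed in Problem~\ref{pb:2}, so $a_R\le a_{\bpi^*}$.

The policy $\piR$ that is truncated in \cite{tang} is an optimal solution of Problem~\ref{pb:2} given by a table $\{\xi_{x,r}\}$: independently of the others, a file of age $x$ in mode $r$ is downloaded with probability $\xi_{x,r}$. The table depends on $N$ and $M$ only through $\theta$. It is finite, in the sense that $\xi_{x,r}=1$ for all $x\ge K$, for some integer $K$. On states of zero steady-state probability, $\xi_{x,r}=1$ by convention. We call $\piR$ \emph{ergodic} if the age--mode chain it induces on one file has a single recurrent class, which is aperiodic.

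\subsection{Two truncated policies for Problem 1}\label{sec:algo}

In slot $t$, both policies first \emph{propose} some number $F_t$ of files. If $F_t\le M$, all of them are downloaded. Otherwise $M$ of them are drawn uniformly, with fresh randomness, and the other $F_t-M$ proposals are \emph{dropped}.

\begin{definition}
The \emph{virtual-age policy} $\piV$ proposes file $n$ with probability $\xi_{Y_{n,t},R_{n,t}}$. Here $Y_{n,1}=1$, and $Y_{n,t+1}$ equals $1$ if file $n$ is proposed in slot $t$ and $Y_{n,t}+1$ otherwise. The \emph{actual-age policy} $\piA$ proposes file $n$ with probability $\xi_{X_{n,t},R_{n,t}}$.
\end{definition}

Under $\piV$, the virtual ages and the proposals are exactly the ages and the downloads of an untruncated run of $\piR$.

\section{Optimality in an asymptotic regime}\label{sec:asymp}

\begin{thm}\label{thm:vir}
Let the $N$ files share the same $P_{r,r'}$ and $\omega$, and let $\piR$ be ergodic. Then the virtual-age policy satisfies
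\begin{equation}\label{eq:main}
0\le\frac{a_{\piV}-a_{\bpi^*}}{a_{\bpi^*}}\le\frac{\omega_{\max}}{\omega_{\min}}\,\frac{K^2}{\sqrt M}.
\end{equation}
In particular, this ratio tends to $0$ as $N\to\infty$ with $\theta$ fixed.
\end{thm}

\begin{IEEEproof}
Consider the lag $X_{n,t}-Y_{n,t}$, which starts at $0$. By \eqref{eq:age}, a download resets it to $0$, a dropped proposal raises it by $Y_{n,t}\le K$, and otherwise it does not change. So each drop adds at most $K$ to the lag until the next download of that file.

Condition on the whole run of $\piR$. The draws do not influence this run, so they remain uniform and independent across slots. A file is proposed at least once every $K$ slots, and each proposal is kept with probability at least $M/N=1/\theta$. After a drop, the next download therefore takes at most $K\theta$ slots on average. Each drop thus costs at most $\omega_{\max}K\cdot K\theta$ in expectation, and slot $t$ has $(F_t-M)^+$ drops.

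Without the conditioning, $F_t$ is a sum of independent Bernoulli variables, so its variance is at most its mean. By ergodicity $\E F_t$ converges, and its limit is at most $M$ by the constraint of Problem~\ref{pb:2}. Hence, as $t\to\infty$,
\[
\E(F_t-M)^+\le\sqrt{\E F_t}+(\E F_t-M)^+\le\sqrt M+o(1).
\]
Multiplying the cost of a drop by the number of drops gives
\begin{equation}\label{eq:gap}
a_{\piV}-a_R\le\omega_{\max}K^2\theta\sqrt M .
\end{equation}
Since $a_R\le a_{\bpi^*}\le a_{\piV}$ and $a_{\bpi^*}\ge\omega_{\min}N=\omega_{\min}\theta M$, Eq.~\eqref{eq:main} follows.
\end{IEEEproof}

We add two remarks.
\begin{itemize}
\item The proof does not use that the files are identical. Eq.~\eqref{eq:main} also holds when each file has its own statistics and its own ergodic table, with $K$, $\omega_{\max}$ and $\omega_{\min}$ taken over all files.
\item The proof accompanying \cite{tang} lets a dropped file be proposed again because of its actual age. It then compares this policy with one that executes every proposal and pays a penalty for each drop, and so evaluates $F_t$ under the law of $\piR$. That law is the right one for $\piV$. Under $\piA$, however, drops alter later proposals and can cause further drops, which the comparison does not count.
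\end{itemize}

\section{Suboptimality with actual ages}\label{sec:counter}

\begin{thm}\label{thm:act}
There are seven modes with transition probabilities $P_{r,r'}>0$, weights $\omega(r)>0$ and a rational $\theta$ for which the assumptions of Theorem~\ref{thm:vir} hold, but
\begin{equation}
\liminf_{\substack{N\to\infty\\ \theta=N/M}}\frac{a_{\piA}-a_{\bpi^*}}{a_{\bpi^*}}>0 .
\end{equation}
\end{thm}

The modes are the integers modulo $7$, and $\delta>0$ is a small rational number. On entering a slot, a file \emph{jumps} with probability $\delta$ to a uniformly chosen mode. Otherwise it moves from $r$ to $r+1$. The weights are $\omega(r+1)=w_r+\delta$, where
\begin{equation}
(w_0,\ldots,w_6)=(23,0,4,7,0,2,7).
\end{equation}
From now on, $c$, $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\delta$. We first fix $\delta$ small enough, then take $N$ large, and then $t$ large.

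\begin{lemma}\label{lem:relaxed}
There is a rational $\theta$, with $1/\theta=2/7+O(\delta)$, such that:
\begin{itemize}
\item[i)] $\piR$ is ergodic and always downloads in mode $0$. At ages $x\le\delta^{-1/2}$, it downloads in mode $r$ if and only if $x\ge\tau_r$, where
\begin{equation}\label{eq:tau}
(\tau_0,\ldots,\tau_6)=(1,\infty,3,3,\infty,4,4).
\end{equation}
\item[ii)] Every policy allowed in Problem~\ref{pb:1} has $a_{\bpi}-a_R\ge\langle Z_t\rangle$, where $Z_t$ counts the files in mode $0$ that are not downloaded in slot $t$.
\end{itemize}
\end{lemma}

The idea behind \eqref{eq:tau} is as follows. An undisturbed file is downloaded in modes $0$ and $3$. A drop in mode $3$ leads to a retry in mode $5$. A drop in mode $0$ leads to a retry in mode $2$, and also moves the next download from mode $3$ to mode $6$. Two drops thus create three proposals in later slots of the same parity, so an overload of every second slot reinforces itself.

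To make this precise, run $\piA$ and let $q_t$ be the fraction of proposals dropped in slot $t$. Thus $q_t=1-M/F_t$ if $F_t>M$, and $q_t=0$ otherwise. Define a calm event and an alternating event:
\begin{itemize}
\item $\mathcal C_t$: for all $s\in[t-20,t]$, $q_s\le\delta$.
\item $\mathcal A_t$: for all $s\in[t-20,t]$, $q_s\in[0.1,0.4]$ if $t-s$ is even, and $q_s=0$ if $t-s$ is odd.
\end{itemize}
The next lemma says that the alternation is much easier to start than to stop. Comparing exponential rates of entry and exit is a standard method for randomly perturbed dynamics~\cite{fw}.

\begin{lemma}\label{lem:rates}
There are $c,C>0$, an even integer $L$ depending only on $\delta$, and a sequence $\varepsilon_N\to0$ such that, for large $N$ and all large $t$,
\begin{align}
\Pr(\mathcal A_t\setminus\mathcal A_{t+2})&\le Ce^{-cN},\label{eq:exit}\\
\Pr(\mathcal C_t\cap\mathcal A_{t+L})&\ge e^{-cN/2}\big(\Pr(\mathcal C_t)-\varepsilon_N\big).\label{eq:entry}
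\end{align}
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:act}]
The events $\mathcal C_t$ and $\mathcal A_t$ are disjoint, so Lemma~\ref{lem:rates} gives
\begin{multline*}
\Pr(\mathcal A_{t+L})-\Pr(\mathcal A_t)\\
\ge e^{-cN/2}\big(\Pr(\mathcal C_t)-\varepsilon_N\big)-CLe^{-cN}.
\end{multline*}
The left-hand side telescopes, so its time average is $0$. For large $N$ we get
\[
\langle\mathbf 1_{\mathcal C_t}\rangle\le\varepsilon_N+CLe^{-cN/2}\le 1/2 .
\]
Outside $\mathcal C_t$, one of the $21$ numbers $q_{t-20},\ldots,q_t$ exceeds $\delta$. Hence $\langle q_t\rangle\ge\delta/42$.

Let $N_t$ be the number of files in mode $0$. The modes are independent and their laws tend to the uniform one, so $\E|N_t-N/7|\le\sqrt N$ for large $t$. All these files are proposed, and each is dropped with conditional probability $q_t$. Thus $\E Z_t=\E[q_tN_t]\ge\frac N7\E q_t-\sqrt N$, and Lemma~\ref{lem:relaxed} yields
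\[
a_{\piA}-a_R\ge\delta N/294-\sqrt N .
\]
Finally, $a_R/N$ is a positive constant, and $(a_{\bpi^*}-a_R)/N\to0$ by \eqref{eq:gap}.
\end{IEEEproof}

\section{Conclusion}\label{sec:ccl}

For identical files, a fixed ratio $N/M$ and an ergodic relaxed policy, uniform truncation is asymptotically optimal when the relaxed policy runs on virtual ages. The reason is that a drop has bounded expected cost, and that at most $\sqrt M$ drops occur per slot on average. With actual ages, the same assumptions are not sufficient. Our counterexample is specially built, and it does not decide how the actual-age policy behaves on particular models such as the two-mode chains simulated in \cite{tang}.

\appendix

\subsection{Proof of Lemma~\ref{lem:relaxed}}

Put a price $W=22$ on each download, and let $\bar w_r:=\sum_{r'}P_{r,r'}\omega(r')=w_r+O(\delta)$. After action $u$ in state $(x,r)$, the expected weighted age in the next slot is $\bar w_r+(1-u)\bar w_rx$. The first term does not depend on the policy. We therefore charge $W$ for a download and $\bar w_rx$ for staying idle.

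Let $V(x,r)$ be the least expected total charge before the mode first equals $0$, so that $V(x,0)=0$. This function is nondecreasing in $x$. It is $O(1)$, since one may download in every slot. For $r\ne0$ we have $V=\min(Q_0,Q_1)$, where
\begin{align*}
Q_0(x,r)&:=\bar w_rx+\textstyle\sum_{r'}P_{r,r'}V(x+1,r'),\\
Q_1(r)&:=W+\textstyle\sum_{r'}P_{r,r'}V(1,r').
\end{align*}
For $\delta=0$ these read $Q_0=w_rx+V(x+1,r+1)$ and $Q_1=22+V(1,r+1)$. Each row below then follows from the one above it:
\[
\begin{array}{c|c|cccc|c}
 & & \multicolumn{4}{c|}{Q_0(x,r)} & \\
r & Q_1(r) & x=1 & x=2 & x=3 & x=4 & \tau_r\\ \hline
6 & 22 & 7 & 14 & 21 & 28 & 4\\
5 & 29 & 16 & 25 & 28 & 30 & 4\\
4 & 38 & 25 & 28 & 29 & 29 & \infty\\
3 & 47 & 35 & 43 & 50 & 57 & 3\\
2 & 57 & 47 & 55 & 59 & 63 & 3\\
1 & 69 & 55 & 57 & 57 & 57 & \infty\\
0 & 77 & 80 & 103 & 126 & 149 & 1
\end{array}
\]
Beyond $x=4$, $Q_0$ grows by $w_r$ per unit of age. So $|Q_0-Q_1|\ge1$ everywhere, and $Q_1<Q_0$ exactly when $x\ge\tau_r$.

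For $\delta>0$, since $V=O(1)$, induction on $r=6,\ldots,0$ shows that $Q_0(x,r)$ and $Q_1(r)$ change by $O(\delta x)$ and $O(\delta)$, respectively. Hence \eqref{eq:tau} still gives the strictly better action for $x\le\delta^{-1/2}$. By monotonicity, $Q_0(x,0)-Q_1(0)\ge3-O(\delta)\ge1$ for every $x$.

Call $\rho:=Q_u-\min(Q_0,Q_1)\ge0$ the regret of action $u$. The charge of that action equals
\[
\rho+Q_1(0)\mathbf 1_{r=0}+V(x,r)-\E[V(\text{next state})\mid x,r,u].
\]
Sum over files and slots. The terms in $V$ telescope, and the modes become uniform. With $g:=(Q_1(0)+\sum_r\bar w_r)/7$, every policy allowed in Problem~\ref{pb:2} therefore satisfies
\begin{equation}\label{eq:regret}
a_{\bpi}\ge Ng-WM+\Big\langle\sum_n\rho_{n,t}\Big\rangle ,
\end{equation}
with equality if its mean number of downloads per slot tends to $M$.

Consider the rule that downloads when $Q_1\le Q_0$. It has no regret, and its ages are bounded because $\bar w_r>0$. State $(1,0)$ is reachable from every state and has a self-loop, so the chain is ergodic. Its transition probabilities are rational, and hence so is its download rate. We define $1/\theta$ to be this rate. A file that has not jumped for seven slots is downloaded exactly when its mode is $0$ or $3$, so $1/\theta=2/7+O(\delta)$. This rule shows that $a_R=Ng-WM$. Since idling in mode $0$ has regret at least $1$, Eq.~\eqref{eq:regret} gives ii).

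Under $\piR$, all states $(1,r)$ are reachable from every state, so they lie in its only recurrent class. By \eqref{eq:regret}, $\piR$ has no regret on this class. In particular, $(1,0)$ has a self-loop and $\piR$ is ergodic. If $(x,1)$ is recurrent and $x\le\delta^{-1/2}$, then $\piR$ idles there, so every $(x+1,r)$ is recurrent. By induction, all states with $x\le\delta^{-1/2}$ are recurrent and follow \eqref{eq:tau}. In mode $0$, $\piR$ downloads at every age: on recurrent states because it has no regret, and elsewhere by convention. This proves i).

\subsection{Counting the proposals}

We use Hoeffding's inequality \cite[Theorems~1 and~4]{hoeffding} in the following form. A sum of at most $N$ variables in $\{0,1\}$, which are either independent or sampled without replacement, differs from its mean by more than $\gamma N$ with probability at most $2e^{-2\gamma^2N}$.

For a fixed set $S$ of files, call slot $s$ \emph{$(S,\gamma)$-typical} if:
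\begin{itemize}
\item each mode holds $|S|/7$ files of $S$, up to an error of $\gamma N$;
\item at most $(\delta+\gamma)N$ files of $S$ jump on entering slot $s$;
\item in each mode, the number of dropped proposals from $S$ is $q_s$ times the number of proposals from $S$, up to an error of $\gamma N$.
\end{itemize}
For large $s$, each mode has probability within $\gamma/2$ of $1/7$. Apply Hoeffding's inequality to these $15$ conditions, conditionally on the proposals for the last seven. This gives
\begin{equation}\label{eq:typical}
\Pr\big(s\text{ is not }(S,\gamma)\text{-typical}\big)\le30e^{-\gamma^2N/2}.
\end{equation}

\begin{lemma}\label{lem:load}
Call the slots of one parity \emph{heavy} and the others \emph{light}. Suppose that slots $t-20,\ldots,t$ are $(S,\gamma)$-typical, and that $q_s\le\delta$ for all light $s\in[t-20,t)$. Then all but $O((\delta+\gamma)N)$ files of $S$ have age at most $20$ in slot $t$. Moreover, $S$ makes $\frac{|S|}7\Psi_t+O((\delta+\gamma)N)$ proposals in slot $t$, where
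\[
\Psi_t:=\begin{cases}
2+2q_{t-2}+q_{t-6}(1-q_{t-4}), & t\text{ heavy};\\
2-q_{t-3}(1-2q_{t-1}), & t\text{ light}.
\end{cases}
\]
\end{lemma}

\begin{IEEEproof}
Set aside the files of $S$ that jump in these slots or are dropped in a light slot of $[t-20,t)$. There are $O((\delta+\gamma)N)$ of them. Any other file is in mode $0$ twice during $[t-20,t-7]$, seven slots apart. One of these two slots is light, and the file is then downloaded. Its age is thus at most $20$ throughout $[t-6,t]$, and \eqref{eq:tau} applies. In its current pass through modes $0,\ldots,6$, it is proposed:
\begin{itemize}
\item always in mode $0$, and never in modes $1$ and $4$;
\item in mode $2$ iff it was dropped in mode $0$;
\item in mode $3$ iff it was not downloaded in mode $2$;
\item in mode $5$ iff it was dropped in mode $3$;
\item in mode $6$ iff it was downloaded in mode $2$ or dropped in mode $5$.
\end{itemize}
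Put $p_s:=q_{s-2}(1-q_s)$, which accounts for the downloads in mode $2$ in slot $s$. Follow the files now in mode $r$ from slot $t-r$ onwards, using typicality at each step. Up to $O((\delta+\gamma)N)$, their number of proposals in slot $t$ is $|S|/7$ times
\[
\begin{array}{ll}
1 & \text{for } r=0,\\
q_{t-2} & \text{for } r=2,\\
1-p_{t-1} & \text{for } r=3,\\
(1-p_{t-3})\,q_{t-2} & \text{for } r=5,\\
p_{t-4}+(1-p_{t-4})\,q_{t-3}\,q_{t-1} & \text{for } r=6.
\end{array}
\]
Since $q_s\le\delta$ in the light slots, these terms add up to $\Psi_t+O(\delta)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:rates}}

Let the heavy slots be those with the parity of $t$. Recall that $M=\frac N7(2+O(\delta))$.

\emph{Proof of \eqref{eq:exit}.} Let $S$ contain all files. Assume that $\mathcal A_t$ holds and that slots $t-19,\ldots,t+2$ are $(S,\gamma)$-typical. Whenever Lemma~\ref{lem:load} applies to slot $s$, it gives $F_s/M=\Psi_s/2+O(\delta+\gamma)$. On $\mathcal A_t$ we have
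\[
\Psi_{t+1}\le1.98,\qquad 2.26\le\Psi_{t+2}\le3.2,
\]
and so $1-2/\Psi_{t+2}\in[0.11,0.38]$. Take for $\gamma$ a small enough absolute constant. We obtain first $q_{t+1}=0$, and then $q_{t+2}\in[0.1,0.4]$, so $\mathcal A_{t+2}$ holds. By \eqref{eq:typical}, this proves \eqref{eq:exit} with $c=\gamma^2/2$ and $C=22\cdot30$.

\emph{Proof of \eqref{eq:entry}.} Put $\eta:=\sqrt\delta$. Let $J$ be the least integer with $1.1^J\eta/2\ge0.1$, and let $L:=6J+22=O(\log(1/\delta))$. Let $H$ consist of the first $\lceil\eta N\rceil$ files, and $S$ of the others.

Let $\mathcal E$ be the event that, on entering each of the slots $t+1,\ldots,t+L$, every file of $H$ jumps, to mode $0$ if the slot is heavy and to mode $1$ if it is light. Since $\eta L\log(7/\delta)\to0$ as $\delta\to0$ while $c$ is absolute,
\begin{equation}\label{eq:kick}
\Pr(\mathcal E)=(\delta/7)^{L|H|}\ge e^{-cN/2}.
\end{equation}
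Let $\mathcal G$ be the event that slots $t-20,\ldots,t+L$ are $(S,\delta)$-typical and slots $t-20,\ldots,t$ are $(H,\delta)$-typical. The event $\mathcal E$ is independent of the history up to slot $t$, of the modes of $S$ and of the randomness of the policy. Hence $\Pr(\mathcal C_t\mid\mathcal E)=\Pr(\mathcal C_t)$. For the same reason, \eqref{eq:typical} remains valid given $\mathcal E$ for the conditions defining $\mathcal G$, so
\[
1-\Pr(\mathcal G\mid\mathcal E)\le\varepsilon_N:=30(L+42)e^{-\delta^2N/2}.
\]
In view of \eqref{eq:kick}, it suffices to show that $\mathcal C_t\cap\mathcal E\cap\mathcal G$ implies $\mathcal A_{t+L}$.

Assume these three events. By Lemma~\ref{lem:load}, all but $O(\delta N)$ files of $H$ have age at most $20$ in slot $t$, and so at most $20+L\le\delta^{-1/2}$ until slot $t+L$. During $(t,t+L]$, the set $H$ thus makes $|H|$ proposals in each heavy slot and $O(\delta N)$ in each light slot.

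We show by induction on $s\in(t,t+L]$ that $q_s=0$ if $s$ is light and $q_s\le0.4$ if $s$ is heavy. The induction hypothesis and $\mathcal C_t$ allow us to apply Lemma~\ref{lem:load} to $S$ in slot $s$. If $s$ is light, then $\Psi_s\le2$. Hence $F_s/M\le1-\eta+O(\delta)<1$, and $q_s=0$. If $s$ is heavy, then $2\le\Psi_s\le3.2$ and
\[
\frac{F_s}M=(1-\eta)\frac{\Psi_s}2+\frac{7\eta}2+O(\delta)
\in\Big[\frac{\Psi_s}2+\eta,\ \frac53\Big].
\]
The upper bound gives $q_s\le0.4$, which completes the induction.

The lower bound makes the overload grow. For heavy $s$, put $\ell:=\min\{q_{s-2},q_{s-6},0.1\}$. Then $\Psi_s/2\ge1+1.3\ell$, and so
\[
q_s\ge\frac{1.3\ell+\eta}{1+1.3\ell+\eta}\ge1.1\ell+\frac\eta2 .
\]
By induction on $j$, every heavy $s\in(t+6j,t+L]$ has $q_s\ge\min\{0.1,\,1.1^j\eta/2\}$. Taking $j=J$ shows that $\mathcal A_{t+L}$ holds.

\end{document}
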